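\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\dt}{\Delta t}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{On the stability of the truncated Dirichlet--Neumann iteration for coupled heat equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study two coupled linear heat equations, advanced by the implicit Euler method with only $k$ unrelaxed Dirichlet--Neumann iterations per time step, started from the previous step. We ask what the convergence rate $\rho$ of the iteration says about the stability of this time integration. For symmetric discretizations, in any dimension and with any meshes and coefficients, we prove that $\rho^k<1/2$ implies stability, and that no larger constant works for all $k$. For odd $k$ we find the optimal condition in terms of $\rho$, which is $\rho^k<(1+2\rho)/(3+2\rho)$. For even $k$, the condition $\rho^k<4/5$ suffices. With a single interface unknown, an even number of iterations is stable exactly when the iteration converges, but an algebraic example shows that this fails with two unknowns. We also obtain mesh independent error bounds, a termination criterion with optimal tolerance and a sufficient condition that allows for convection.
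\end{abstract}

\textit{Keywords:} Conjugate Heat Transfer, Transmission Problem, Dirichlet--Neumann Iteration, Partitioned Time Integration, Stability

\section{Introduction}

Partitioned simulations of conjugate heat transfer commonly rely on the Dirichlet--Neumann iteration. In each time step, the fluid solver receives an interface temperature and returns a heat flux, from which the structure solver computes a new interface temperature. Every exchange costs two subdomain solves, so one would like to stop after very few. The remaining iteration error then enters the next time step, where it can be damped or amplified.

The behavior within one time step is well understood. Henshaw and Chand \cite{HC} computed the convergence rate for the semidiscrete problem. Monge and Birken \cite{MB} derived the exact rate $\rho(\dt)$ for a one-dimensional coupling of finite volumes and finite elements, and showed that it depends strongly on the time step $\dt$ and on the meshes. Estimates for the iteration over a whole time window have since been given in \cite{BGKL,BK}, and termination criteria for inexact subsolvers are analyzed in \cite{B}.

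The stability of the time integration has mostly been studied separately. Giles \cite{G} used normal modes to treat one exchange per step on uniform one-dimensional grids. Closest to our topic, Sheehan et al.\ \cite{S} derived exact matrix expressions for the propagation of the error due to incomplete iteration. These can be evaluated for a given discretization, and they show that several common rules of thumb fail. Nataj et al.\ \cite{N} proved energy stability of a penalty based coupling under a CFL-like condition, and Wei et al.\ \cite{W} designed a Douglas--Rachford coupling with an energy inequality under early termination. For mechanical fluid structure interaction, the added mass is known to govern both the explicit scheme and the iteration \cite{CGN}. In poroelasticity, Altmann and Deiml \cite{AD} choose a fixed number of relaxed inner iterations from the coupling strength.

It is thus known that convergence of the iteration and stability of the truncated scheme are different properties. However, we are not aware of a result that passes from the rate computed in \cite{MB} to stability. \emph{How small must $\rho$ be for $k$ iterations per step to be stable, if nothing else is known about geometry, meshes and materials?}

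We study this question for symmetric discretizations in the sense of (A1)--(A2) below, using the implicit Euler method with constant step size, no relaxation, and the previous interface temperature as initial guess. For odd $k$, the answer is the positive root $\rho_k$ of
\begin{equation}\label{rhok}
\rho^k=\frac{1+2\rho}{3+2\rho},
\end{equation}
so that $\rho_1=1/2$ and $\rho_3=0.829\ldots$. Every problem with $\rho<\rho_k$ is stable, and for every $\rho>\rho_k$ there is an unstable one-dimensional problem. Even $k$ behave better, since $\rho^k<4/5$ suffices. For example, if $\rho=0.85$, two iterations are always stable, whereas three need not be. We do not determine the optimal bound on $\rho^k$ for even $k$, but we show that it lies between $4/5$ and $153/155$.

Section 2 describes the discretization and the truncated iteration, and section 3 gives a small test case. In section 4 we derive exact stability criteria in one dimension. Section 5 extends the analysis to any dimension and to convection. Section 6 contains two further sharpness results and the values of the thresholds.

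\section{A Model Problem: Coupled Heat Equations}

\subsection{Model Problem}

On two domains $\Omega_1,\Omega_2\subset\mathbb R^d$ with interface $\Gamma$, we consider
\[
\alpha_m\partial_t u_m-\nabla\cdot(\lambda_m\nabla u_m)=0\quad\text{in }\Omega_m,\quad m=1,2.
\]
Temperature and normal heat flux are continuous across $\Gamma$. The coefficients may depend on space. The outer boundary carries homogeneous Dirichlet or Neumann conditions, with a nonempty Dirichlet part. We call $\Omega_1$ the fluid and $\Omega_2$ the structure.

\subsection{Space Discretization}

Let $U_m$ contain all unknowns of $\Omega_m$, including its own copy of the $N_\Gamma$ interface values. These are extracted by a matrix $R_m$ of full row rank. With real mass and stiffness matrices $M_m$, $A_m$ and the interface flux $q$, the semidiscrete problem is
\[
M_m\dot U_m+A_mU_m=(-1)^mR_m^Tq,\qquad R_1U_1=R_2U_2 .
\]
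Except in section \ref{conv}, we assume the following.
\begin{itemize}
\item[(A1)] $M_m$ and $A_m$ are symmetric positive semidefinite, and $M_m+A_m$ is positive definite.
\item[(A2)] If $A_1U_1=0$, $A_2U_2=0$ and $R_1U_1=R_2U_2$, then $U_1=0$ and $U_2=0$.
\end{itemize}
This covers conforming finite elements of any degree and finite volumes with two-point fluxes, on meshes with common interface unknowns.

It also covers the one-dimensional finite volume method of \cite{MB}, although its one-sided flux formula is not symmetric as written. With $T=\operatorname{tridiag}(-1,2,-1)\in\mathbb R^{N\times N}$ and $\mu=\lambda_1/\Delta x_1^2$, the interior equations of that method are $\alpha_1\dot u_I+\mu(Tu_I-e_Nu_\Gamma)=0$, and its interface row is $\mu(\frac32u_\Gamma-2u_N+\frac12u_{N-1})$. We multiply the interior equations by $W=I+T/2$, which changes no iterate. Since $We_N=2e_N-\frac12e_{N-1}$, we obtain
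\[
M_1=\begin{pmatrix}\alpha_1W&0\\0&0\end{pmatrix},\qquad
A_1=\mu\begin{pmatrix}WT&-We_N\\-e_N^TW&3/2\end{pmatrix}.
\]
Here $WT$ is symmetric positive definite, and the Schur complement of $A_1$ is $\mu(1-e_N^TT^{-1}e_N)=\mu/(N+1)>0$. Hence $A_1$ is symmetric positive definite. Scaling $M_1$ and $A_1$ with the mesh width does not affect (A1)--(A2).

\subsection{The Truncated Dirichlet--Neumann Iteration}

We fix $\dt$ and write $K_m=\dt A_m$ and $\delta U^n=U^n-U^{n-1}$. The implicit Euler method on the subdomains reads
\begin{equation}\label{sub}
M_m\,\delta U_m^n+K_mU_m^n=(-1)^mR_m^Tw^n,\qquad m=1,2,
\end{equation}
where $w^n$ is the heat passed to the structure in step $n$. We denote the two interface temperatures and the gap between them by
\[
u^n=R_2U_2^n,\qquad v^n=R_1U_1^n,\qquad g^n=u^n-v^n .
\]
The monolithic scheme closes \eqref{sub} by $g^n=0$.

The iteration starts from $x^0=u^{n-1}$. Given $x^{j-1}$, it solves \eqref{sub} for $m=1$ with the Dirichlet condition $R_1U_1^n=x^{j-1}$, which determines $w^n$. It then solves \eqref{sub} for $m=2$ and sets $x^j=R_2U_2^n$. The \emph{truncated scheme} stops after $k\ge1$ iterations, and both solvers keep their last state. Thus $v^n=x^{k-1}$ and $u^n=x^k$. When $M_1$ has no interface entries, as for finite volumes, this is exactly the iteration of \cite{MB}, stopped early.

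With $U=(U_1,U_2)$, the map $U^{n-1}\mapsto U^n$ is linear. We call the scheme \emph{stable} if its spectral radius is less than one, and \emph{unstable} if it is greater than one.

For a positive semidefinite matrix $B$ we write $\|x\|_B^2=x^*Bx$. Subdomain indices on the matrices are omitted in norms, and $\|U\|_M^2=\|U_1\|_M^2+\|U_2\|_M^2$, likewise for $A$ and $K$. For $s>0$, the Schur complements $S_m(s)=(R_m(sM_m+K_m)^{-1}R_m^T)^{-1}$ satisfy
\begin{equation}\label{var}
x^*S_m(s)x=\min\{s\|U_m\|_M^2+\|U_m\|_K^2:\ R_mU_m=x\}.
\end{equation}
We put $S_m=S_m(1)$. As in \cite{MB}, the iteration matrix is $\Sigma=-S_2^{-1}S_1$. It is self-adjoint in the $S_2$ inner product and has eigenvalues $-p_i<0$. The convergence rate is $\rho=\rho(\dt)=\max_ip_i$.

Truncation can be expressed as a modified coupling condition. Let $x^\infty$ be the fixed point of the iteration in step $n$, and write $x^0=x^\infty+y^0$. Any solution of \eqref{sub} has $v^n=x^\infty+y$ and $u^n=x^\infty+\Sigma y$ for some $y$. Then
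\[
(I-\Sigma^k)g^n-\Sigma^{k-1}(I-\Sigma)\delta u^n=(I-\Sigma)(\Sigma^{k-1}y^0-y),
\]
and this vanishes exactly when $v^n=x^{k-1}$. Consequently, if $I-\Sigma^k$ is invertible, the truncated scheme is equivalent to \eqref{sub} together with
\begin{equation}\label{gap}
g^n=C\,\delta u^n,\qquad C=c_k(-\Sigma),\qquad c_k(p)=\frac{(-p)^{k-1}(1+p)}{1-(-p)^k}.
\end{equation}
For $0<p<1$, the number $c_k(p)$ is positive for odd $k$ and negative for even $k$.

\section{A Test Case}

Consider a well stirred fluid of heat capacity $\alpha$, cooled through a wall with conductance $\lambda$ and no heat capacity. All matrices are scalars, with $M_1=\alpha$, $A_2=\lambda$ and $A_1=M_2=0$. The iteration is $x^j=-\rho(x^{j-1}-v^{n-1})$ with $\rho=\alpha/(\lambda\dt)$. One finds the following for the map $(u^{n-1},v^{n-1})\mapsto(u^n,v^n)$.
\begin{center}
\begin{tabular}{llc}
\hline
$k$&characteristic polynomial&spectral radius for $\rho=0.9$\\
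\hline
1&$z^2+\rho z-\rho$&1.50\\
2&$z^2-(\rho+\rho^2)z+\rho^2$&0.90\\
3&$z^2-(\rho-\rho^2-\rho^3)z-\rho^3$&1.23\\
\hline
\end{tabular}
\end{center}
The iteration converges, and yet one iteration per step is unstable. A second iteration removes the instability, and a third brings it back.

\section{One-Dimensional Stability Analysis}

\subsection{Normal Modes}

In this subsection $N_\Gamma$ is arbitrary and $I-\Sigma^k$ is invertible. We look for solutions $U^n=z^nU$, $w^n=z^nw$ with $|z|\ge1$. Then $s=1-1/z$ lies in the disc
\[
D=\{s:|1-s|\le1\}=\{s:2\re s\ge|s|^2\},
\]
and \eqref{sub} and \eqref{gap} become
\begin{align}
(sM_m+K_m)U_m&=(-1)^mR_m^Tw,\label{mode1}\\
g&=sCu.\label{mode2}
\end{align}
Conversely, a solution with $U\neq0$ and $s\ne1$ yields the eigenvalue $z=1/(1-s)$.

Put $a_m=\|U_m\|_K^2$, $b_m=\|U_m\|_M^2$, $a=a_1+a_2$ and $b=b_1+b_2$. Multiplying \eqref{mode1} by $U_m^*$ gives
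\begin{equation}\label{test}
u^*w=a_2+sb_2,\qquad -v^*w=a_1+sb_1,\qquad g^*w=a+sb.
\end{equation}
If $s=0$, then $g=0$ and $a=0$, so $U=0$ by (A2). If $s\in D\setminus\{0\}$, then $\re s>0$, so $g^*w=0$ implies $U=0$ by (A1). Hence
\begin{equation}\label{nontriv}
\text{a mode with $s\in D$ and $U\ne0$ has $s\neq0$, $u\ne0$ and $w\ne0$.}
\end{equation}

\subsection{Exact Criteria}

Suppose now that $C=cI$ with $c=c_k(\rho)$. This holds if $N_\Gamma=1$, and it holds in any dimension if $k=1$, where $c=1$. Then $v=(1-cs)u$, and for a nontrivial mode \eqref{test} gives
\[
c\bar s-1=\frac{a_1+sb_1}{a_2+sb_2}.
\]
The right hand side lies in the closed sector of half angle $|\arg s|<\pi/2$ around the positive real axis. If $c<0$, the left hand side has negative real part, so there is no mode. If $c>0$ and $s$ is not real, then $|\arg(c\bar s-1)|>|\arg s|$, and again there is no mode.

It remains to consider $c>0$ and $s\in(0,2]$. Here \eqref{mode1}--\eqref{mode2} reduce to
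\begin{equation}\label{real}
S_2(s)u=(cs-1)S_1(s)u.
\end{equation}
Since $sM_m+K_m=s(M_m+\frac{\dt}{s}A_m)$, the largest eigenvalue of $S_2(s)^{-1}S_1(s)$ is $\rho(\dt/s)$, the convergence rate for another time step. Let
\[
F(s)=(cs-1)\,\rho(\dt/s).
\]
Equation \eqref{real} has no solution $u\ne0$ if $F(s)<1$, and it has one if $F(s)=1$. By \eqref{var}, in the sense of quadratic forms,
\begin{equation}\label{mono}
S_m(s)\le S_m(s')\le\frac{s'}{s}S_m(s)\qquad\text{for }0<s\le s'.
\end{equation}
Therefore $s\rho(\dt/s)$ is nondecreasing. It follows that the continuous function $F(s)=(c-1/s)\,s\rho(\dt/s)$ is nonpositive up to $s=1/c$ and strictly increasing afterwards.

For odd $k$ we have $F(1)=(\rho^k-\rho)/(\rho^k+1)<1$. So there is no mode if $F(2)<1$, an eigenvalue $z=-1$ if $F(2)=1$, and an eigenvalue $z<-1$ if $F(2)>1$.

For even $k$ and $\rho<1$ we have $c<0$, so there is no mode. For $\rho>1$ we have $c>1$ and $F(1)=(\rho^k+\rho)/(\rho^k-1)>1$. Then $F(s)=1$ for some $s\in(0,1)$, which gives an eigenvalue $z>1$. For $\rho=1$ we have $\Sigma^k=1$, so $u^n=u^{n-1}$ does not decay. We have proved the following.

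\begin{theorem}\label{T1}
Assume \textup{(A1)--(A2)}.
\begin{itemize}
\item[(a)] Let $N_\Gamma=1$ and $k$ be odd, or let $N_\Gamma$ be arbitrary and $k=1$. The truncated scheme is stable if and only if
\[
\big(2c_k(\rho(\dt))-1\big)\,\rho(\dt/2)<1 .
\]
It is unstable if the left hand side exceeds one.
\item[(b)] Let $N_\Gamma=1$ and $k$ be even. The truncated scheme is stable if and only if $\rho(\dt)<1$.
\end{itemize}
\end{theorem}

In particular, one iteration per step is stable exactly when the iteration converges for half the time step. For the discretization of \cite{MB}, two evaluations of the rate formula given there decide stability for every $k$.

\subsection{The Worst Case for a Given Rate}\label{worst}

By \eqref{mono}, $\rho(\dt/2)\le2\rho(\dt)$. The test case attains the factor two, and standard discretizations come arbitrarily close to it. Take cell centered finite volumes with two-point fluxes on $\Omega_1=[-1,0]$, insulated at $x=-1$. Take linear elements on $\Omega_2=[0,1]$, with a Dirichlet condition at $x=1$. For constant coefficients and fixed meshes, \eqref{var} gives
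\[
\lim_{\lambda_1\to\infty}S_1(s)=s\alpha_1,\qquad \lim_{\alpha_2\to0}S_2(s)=\dt\,\lambda_2,
\]
because the minimizers tend to a constant and to a linear function, respectively. So $\rho(\dt/2)/\rho(\dt)$ tends to two. Multiplying $\alpha_1$ and $\lambda_1$ by a common factor leaves this quotient unchanged and gives $\rho(\dt)$ any prescribed value $\rho$.

For odd $k$, Theorem \ref{T1} thus provides an unstable problem with rate $\rho$ whenever $2\rho(2c_k(\rho)-1)>1$. This condition can be written in the equivalent forms
\begin{equation}\label{equiv}
c_k(\rho)>\frac{1+2\rho}{4\rho}
\quad\Longleftrightarrow\quad
\rho^k\,\frac{3+2\rho}{1+2\rho}>1
\quad\Longleftrightarrow\quad \rho>\rho_k ,
\end{equation}
and the same equivalences hold with equality. For the last step, note that $\rho^k(3+2\rho)/(1+2\rho)$ is strictly increasing, with the values $2^{1-k}$ at $\rho=1/2$ and $5/3$ at $\rho=1$. Hence \eqref{rhok} has exactly one positive root, and $\rho_k\in[1/2,1)$.

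\section{Extension of the Analysis}

In several dimensions the matrices $S_1(s)$, $S_2(s)$ and $C$ have in general no common diagonalization, and for $k\ge2$ the argument of section 4 breaks down. We replace it by two inequalities on each subdomain. For real or complex vectors,
\begin{align}
\|R_mY\|_{S_m}^2&\le\|Y\|_M^2+\|Y\|_K^2,\label{trace}\\
\|w\|_{S_m^{-1}}^2&\le\|Y\|_M^2+\|V\|_K^2\qquad\text{if }M_mY+K_mV=\pm R_m^Tw.\label{flux}
\end{align}
The first follows from \eqref{var}. For the second, let $Z=(M_m+K_m)^{-1}R_m^Tw$. Then $\|w\|^2_{S_m^{-1}}$ equals both $\|Z\|_M^2+\|Z\|_K^2$ and $\pm(Z^*M_mY+Z^*K_mV)$, and the Cauchy--Schwarz inequality gives \eqref{flux}. On the interface we abbreviate $\|x\|=\|x\|_{S_2}$ and $\|w\|_*=\|w\|_{S_2^{-1}}$.

For the error bounds we assume $R_1U_1^0=R_2U_2^0$ and let $\bar U^n$ be the monolithic solution with $\bar U^0=U^0$. Testing its equations with $2\delta\bar U^n$ gives $2\|\delta\bar U^n\|_M^2+\|\delta\bar U^n\|_K^2+\delta\|\bar U^n\|_K^2=0$. With \eqref{trace}, its interface temperature therefore satisfies
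\begin{equation}\label{mon}
\sum_{n\ge1}\|\delta\bar u^n\|^2_{S_1+S_2}\le\dt\,\|U^0\|_A^2 .
\end{equation}
The error $\tilde U^n=U^n-\bar U^n$ solves \eqref{sub} with a flux $\tilde w^n$. It starts from zero and has the same gap $g^n$ as $U^n$.

\subsection{An Energy Estimate}

Consider any sequence satisfying \eqref{sub}. Testing the fluid equation with $2U_1^n$ gives
\begin{equation}\label{fl0}
\delta\|U_1^n\|_M^2+\|\delta U_1^n\|_M^2+2\|U_1^n\|_K^2=-2(w^n)^Tv^n .
\end{equation}
Since $S_1\le\rho S_2$, we have $S_1^{-1}\ge\rho^{-1}S_2^{-1}$. Thus \eqref{flux} yields
\begin{equation}\label{fl}
\delta\|U_1^n\|_M^2+\rho^{-1}\|w^n\|_*^2\le-2(w^n)^Tv^n .
\end{equation}

Next, let $\beta\in[\frac12,\frac32]$ and $\sigma=\frac32-\beta$. We test the structure equation with $V=2\beta U_2^n+\sigma\,\delta U_2^n$. Expanding both sides verifies the identities
\begin{align*}
V^TM_2\,\delta U_2^n&=\beta\,\delta\|U_2^n\|_M^2+\tfrac32\|\delta U_2^n\|_M^2,\\
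V^TK_2U_2^n&=\tfrac{2\beta+1}{4}\,\delta\|U_2^n\|_K^2+\|U_2^n\|_K^2+\tfrac12\|\delta U_2^n\|_K^2
+\tfrac{2\beta-1}{4}\|U_2^n+U_2^{n-1}\|_K^2 .
\end{align*}
The last term is nonnegative. By \eqref{flux} and \eqref{trace},
\[
\|\delta U_2^n\|_M^2+\|U_2^n\|_K^2\ge\|w^n\|_*^2,\qquad
\tfrac12\|\delta U_2^n\|_M^2+\tfrac12\|\delta U_2^n\|_K^2\ge\tfrac12\|\delta u^n\|^2 .
\]
Consequently,
\begin{equation}\label{so}
\beta\,\delta\|U_2^n\|_M^2+\tfrac{2\beta+1}{4}\,\delta\|U_2^n\|_K^2+\|w^n\|_*^2+\tfrac12\|\delta u^n\|^2
\le(w^n)^T(2\beta u^n+\sigma\,\delta u^n).
\end{equation}
We add $\beta$ times \eqref{fl}. For the energy
\[
E_\beta(U)=\beta\|U\|_M^2+\tfrac{2\beta+1}{4}\|U_2\|_K^2,
\]
this gives
\begin{equation}\label{en}
\delta E_\beta(U^n)+\Big(1+\frac\beta\rho\Big)\|w^n\|_*^2+\tfrac12\|\delta u^n\|^2
\le(w^n)^T(2\beta g^n+\sigma\,\delta u^n).
\end{equation}

Now suppose that the iteration is stopped at an iterate with
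\begin{equation}\label{crit}
\|x^k-x^{k-1}\|\le\vartheta\,\|x^k-x^0\|,\qquad\vartheta=\frac{1+2\beta}{4\beta}.
\end{equation}
This says $\|g^n\|\le\vartheta\|\delta u^n\|$. Since $2\beta\vartheta+\sigma=2$, the right hand side of \eqref{en} is at most $2\|w^n\|_*\|\delta u^n\|\le2\|w^n\|_*^2+\frac12\|\delta u^n\|^2$. Hence
\begin{equation}\label{decay}
\delta E_\beta(U^n)+\Big(\frac\beta\rho-1\Big)\|w^n\|_*^2\le0 .
\end{equation}
For the error, we apply \eqref{en} to $\tilde U^n$ and use $\|g^n\|\le\vartheta\|\delta\tilde u^n\|+\vartheta\|\delta\bar u^n\|$. If $\rho<\beta$, the same steps give
\[
\delta E_\beta(\tilde U^n)\le-\Big(\frac\beta\rho-1\Big)\|\tilde w^n\|_*^2+2\beta\vartheta\|\tilde w^n\|_*\|\delta\bar u^n\|
\le\frac{\beta^2\vartheta^2\rho}{\beta-\rho}\|\delta\bar u^n\|^2 .
\]
We sum over $n$, insert \eqref{mon}, and note that $\beta\vartheta^2\le9/16$ for $\beta\in[\frac12,1]$. This proves the next result.

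\begin{theorem}\label{T2}
Assume \textup{(A1)--(A2)}, $\beta\in[\frac12,1]$ and $\rho\le\beta$. Let \eqref{crit} hold in every time step, where $k$ may vary from step to step. Then $E_\beta(U^n)$ is nonincreasing. If moreover $\rho<\beta$ and $R_1U_1^0=R_2U_2^0$, then
\begin{equation}\label{err}
\sup_n\|U^n-\bar U^n\|_M\le\frac34\sqrt{\frac{\rho\,\dt}{\beta-\rho}}\;\|U^0\|_A .
\end{equation}
\end{theorem}

With $\beta=1$, we see that the relative tolerance $3/4$ is safe whenever the iteration converges. The norm in \eqref{crit} can be evaluated by a Dirichlet solve on $\Omega_2$. With $\beta=1/2$, we see that for $\rho\le1/2$ any sequence of iteration counts is safe, because $|c_k(p)|\le1$ for all $k$ and $0<p\le1/2$.

\subsection{Odd Numbers of Iterations}

Let $k$ be odd and $\rho<\rho_k$, and choose $\beta=\rho_k$. The function
\[
c_k(p)=1-\frac{1-p^{k-1}}{1+p^k}
\]
is positive and nondecreasing on $(0,1]$. As $C$ is self-adjoint in the $S_2$ inner product, $\|C\|\le c_k(\rho_k)$, and $c_k(\rho_k)=\vartheta$ by \eqref{equiv}. So \eqref{gap} implies \eqref{crit} in every step. Summing \eqref{decay} shows that $w^n\to0$ for all real, and hence all complex, initial data. A mode with $|z|\ge1$ would therefore have $w=0$, which \eqref{nontriv} excludes. Together with section \ref{worst}, this gives our main result.

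\begin{theorem}\label{T3}
Let $k$ be odd and let $\rho_k$ be the positive root of \eqref{rhok}. If \textup{(A1)--(A2)} hold and $\rho<\rho_k$, then the truncated scheme is stable, and Theorem \ref{T2} applies with $\beta=\rho_k$. For every $\rho>\rho_k$ there is a one-dimensional finite volume--finite element problem satisfying \textup{(A1)--(A2)}, with convergence rate $\rho$, for which the scheme is unstable.
\end{theorem}

Thus, for odd $k$ and a given rate, curved interfaces, corners and high aspect ratios cannot lower the threshold set by one-dimensional problems.

\subsection{Even Numbers of Iterations}

Let $k$ be even and $\rho<1$. Criterion \eqref{crit} ignores the favorable sign of $c_k$, so we return to the frequency domain. We choose coordinates on the interface in which $S_2=I$ and $S_1=\diag(p_i)$.

Consider a solution of \eqref{mode1} with $s=re^{\mathrm i\theta}\in D\setminus\{0\}$, $|\theta|<\pi/2$. On both subdomains we add $r$ times \eqref{trace} with $Y=U_m$ to \eqref{flux} with $Y=sU_m$ and $V=U_m$. The sum is
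\begin{equation}\label{e1}
\sum_i\Big(r\big(|u_i|^2+p_i|v_i|^2\big)+\frac{1+p_i}{p_i}|w_i|^2\Big)\le(1+r)(a+rb).
\end{equation}
As is usual in Laplace domain estimates for the heat equation, we rotate by half the argument of $s$. By \eqref{test}, $\re(e^{-\mathrm i\theta/2}g^*w)=(a+rb)\cos(\theta/2)$. With $\eta=(1+r)/\cos(\theta/2)$, the right hand side of \eqref{e1} is therefore at most
\[
\eta\,|g^*w|\le\sum_i\Big(\frac{1+p_i}{p_i}|w_i|^2+\frac{\eta^2}{4}\frac{p_i}{1+p_i}|g_i|^2\Big).
\]
The terms with $w$ cancel. Furthermore,
\begin{gather*}
(1+p_i)\big(|u_i|^2+p_i|v_i|^2\big)=|u_i+p_iv_i|^2+p_i|g_i|^2,\\
\frac{\eta^2}{4r}=\frac{(1+r)^2}{2r+2\re s}\le\frac{(1+r)^2}{2r+r^2}\le1+\frac1{2r}.
\end{gather*}
We arrive at
\begin{equation}\label{e2}
\sum_i\frac{|u_i+p_iv_i|^2}{1+p_i}\le\frac1{2r}\sum_i\frac{p_i|g_i|^2}{1+p_i}.
\end{equation}

We now impose \eqref{mode2} with a forcing term $f$, that is, $g=Cy$ with $y=su+f$. Put
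\[
h_i=\frac{p_i^k}{1-p_i^k},\qquad h=\max_ih_i=\frac{\rho^k}{1-\rho^k},\qquad \xi_i=(1+sh_i)y_i .
\]
Then $g_i=-(1+p_i)h_iy_i/p_i$. Since $u_i+p_iv_i=(1+p_i)u_i-p_ig_i$, we get $s(u_i+p_iv_i)=(1+p_i)(\xi_i-f_i)$. After multiplication by $r^2$, inequality \eqref{e2} becomes
\begin{equation}\label{e3}
\sum_i(1+p_i)|\xi_i-f_i|^2\le\sum_i(1+p_i)\frac{rh_i^2}{2p_i}|y_i|^2 .
\end{equation}
Since $k\ge2$, we have $p_i\ge p_i^{k/2}=\sqrt{h_i/(1+h_i)}$. Using also $2\re s\ge r^2$, we find
\begin{equation}\label{e4}
\frac{h_i^2}{p_i}\le h_i\sqrt{h_i(1+h_i)},\qquad
|1+sh_i|^2\ge1+r^2h_i(1+h_i)\ge2r\sqrt{h_i(1+h_i)}.
\end{equation}
Hence $rh_i^2/(2p_i)\le\frac h4|1+sh_i|^2$, and \eqref{e3} gives
\[
\|\xi-f\|_{S_1+S_2}\le\tfrac12\sqrt h\,\|\xi\|_{S_1+S_2}.
\]
Assume $\rho^k<4/5$, which means $h<4$. As $|y_i|\le|\xi_i|$, it follows that
\begin{equation}\label{res}
\|y\|_{S_1+S_2}\le\frac{2}{2-\sqrt h}\|f\|_{S_1+S_2}.
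\end{equation}
For $f=0$ this gives $u=0$, so the scheme is stable by \eqref{nontriv}.

To bound the error, we use the standard technique of generating functions. Both $U^n$ and, by (A2), $\bar U^n$ decay exponentially. For $|\zeta|=1$, $\zeta\ne1$, the sum $\sum_{n\ge1}\tilde U^n\zeta^n$ solves \eqref{mode1} with $s=1-\zeta$. By \eqref{gap}, it satisfies the forced coupling condition with $y=\sum_{n\ge1}\delta u^n\zeta^n$ and $f=\sum_{n\ge1}\delta\bar u^n\zeta^n$. Parseval's identity, \eqref{res} and \eqref{mon} give
\[
\sum_{n\ge1}\|\delta u^n\|_{S_1+S_2}^2\le\frac{4\dt}{(2-\sqrt h)^2}\|U^0\|_A^2 .
\]
Finally, we test both error equations with $2\tilde U_m^n$ as in \eqref{fl0}. By \eqref{flux} and the first inequality in \eqref{e4},
\begin{align*}
\delta\|\tilde U^n\|_M^2&\le\sum_i\Big(2g_i^n\tilde w_i^n-\frac{1+p_i}{p_i}(\tilde w_i^n)^2\Big)
\le\sum_i\frac{p_i(g_i^n)^2}{1+p_i}\\
&=\sum_i(1+p_i)\frac{h_i^2}{p_i}(\delta u_i^n)^2\le h(1+h)\|\delta u^n\|^2_{S_1+S_2}.
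\end{align*}
Summation over $n$ completes the proof of the following theorem.

\begin{theorem}\label{T4}
Assume \textup{(A1)--(A2)}, and let $k$ be even with $\rho^k<4/5$. Then the truncated scheme is stable. If $R_1U_1^0=R_2U_2^0$, then with $h=\rho^k/(1-\rho^k)$,
\[
\sup_n\|U^n-\bar U^n\|_M\le\frac{2\sqrt{h(1+h)}}{2-\sqrt h}\sqrt{\dt}\;\|U^0\|_A .
\]
\end{theorem}

For odd $k$, equation \eqref{rhok} and $\rho_k\in[1/2,1)$ show that $1/2\le\rho_k^k<3/5$, with $\rho_1=1/2$. Theorems \ref{T3} and \ref{T4} therefore combine into one rule.

\begin{corollary}
Under \textup{(A1)--(A2)}, the truncated scheme is stable for every fixed $k\ge1$ with $\rho^k<1/2$. This is false with any larger constant in place of $1/2$.
\end{corollary}

\subsection{Convection in the Fluid}\label{conv}

We now allow a nonsymmetric $A_1$, as it arises from a linear convection--diffusion equation. We keep (A1) for the structure. For the fluid we require only that
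\begin{equation}\label{diss}
M_1=M_1^T\ge0,\qquad A_1+A_1^T\ge0,\qquad M_1+A_1+A_1^T>0 .
\end{equation}
The iteration is still well defined. We measure its speed by the operator norm $\nu=\|\Sigma\|$ induced by $\|\cdot\|_{S_2}$, which equals $\rho$ in the symmetric case. For $\nu<1$, relation \eqref{gap} remains valid.

Inequality \eqref{fl} is lost, but testing with $2U_1^n$ still gives $\delta\|U_1^n\|_M^2\le-2(w^n)^Tv^n$. Combining this with \eqref{so} for $\beta=3/2$, we obtain
\[
\delta E_{3/2}(U^n)\le3\|w^n\|_*\|g^n\|-\|w^n\|_*^2-\tfrac12\|\delta u^n\|^2
\le\|w^n\|_*\big(3\|g^n\|-\sqrt2\,\|\delta u^n\|\big).
\]
For $k\ge2$ we have $\|C\|\le\nu^{k-1}(1+\nu)/(1-\nu^k)\le\nu/(1-\nu)$, which is at most $\sqrt2/3$ if $\nu\le\sqrt2/(3+\sqrt2)$.

For $k=1$, no such threshold exists. Take two unknowns on each side, $\dt=1$, $R_m=M_2=I$ and $M_1=A_2=0$. For $0<\nu<1$, let $A_1$ be $\nu$ times the rotation by an angle with cosine $\nu/4$. Then \eqref{diss} holds, $\|\Sigma\|=\nu$ and $u^n=(I-A_1)u^{n-1}$. Thus $\|u^n\|^2=(1+\nu^2/2)\|u^{n-1}\|^2$.

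\begin{theorem}
Assume \eqref{diss} for the fluid and \textup{(A1)} for the structure. If $\|\Sigma\|\le\sqrt2/(3+\sqrt2)=0.320\ldots$ and at least two iterations are made in every step, then $E_{3/2}(U^n)$ is nonincreasing. With one iteration per step, this class contains unstable systems with arbitrarily small $\|\Sigma\|$.
\end{theorem}

\section{Sharpness and Numerical Values}

\subsection{The Tolerance}

The tolerance $3/4$ in \eqref{crit} is the largest one that is safe for all $\rho<1$. To see this, let $\vartheta>3/4$ and stop at the first iterate that satisfies the inequality in \eqref{crit}. If $\vartheta\ge1$, this is the first iterate, and section \ref{worst} gives an unstable problem for any $\rho\in(1/2,1)$.

If $\vartheta<1$, choose for each odd $k\ge3$ a rate $\rho\in(0,1)$ with $c_k(\rho)=\vartheta$. Since $\vartheta\le2\rho^{k-1}$, these rates tend to one as $k\to\infty$. So the inequalities \eqref{equiv} hold for large $k$, and section \ref{worst} gives a one-dimensional problem that is unstable with $k$ iterations. For $j<k$,
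\[
|c_j(\rho)|\ge\frac{\rho^{j-1}(1+\rho)}{1+\rho^j}>c_k(\rho)=\vartheta .
\]
By \eqref{gap}, the criterion thus stops after exactly $k$ iterations. The only exception is a step in which $x^0$ is already the fixed point, and there all iteration counts give the same result.

\subsection{Instability for an Even Number of Iterations}

Theorem \ref{T1}(b) does not extend to $N_\Gamma=2$. The following example is algebraic, and we do not claim that it comes from a particular mesh. Let $k$ be even, $\dt=1$, $R_m=I$ and
\begin{gather*}
A_1=\frac1{25}\begin{pmatrix}16&12\\12&9\end{pmatrix},\qquad
A_2=\frac1{25}\begin{pmatrix}9&12\\12&16\end{pmatrix},\\
M_1=I-A_1,\qquad M_2=I-A_2+\diag(\varepsilon_1,\varepsilon_2),
\end{gather*}
with $\varepsilon_i>0$. The $A_m$ are orthogonal projections onto different lines, so (A1)--(A2) hold. We have $p_i=1/(1+\varepsilon_i)$ and $C=-\diag(d_1,d_2)$, where
\[
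d_i=\frac{2+\varepsilon_i}{(1+\varepsilon_i)^k-1}\le\frac1{\varepsilon_i}.
\]
By continuity we can choose the $\varepsilon_i$ such that $d_1=3$ and $d_2=153$. Then $\varepsilon_1\le1/3$ and $\varepsilon_2\le1/153$. Moreover, $p_i^{-k}>1+2/d_i$, so $\rho^k<153/155$.

A mode exists when $H(s)=sM_2+A_2+(sM_1+A_1)(I-sC)$ is singular. We have $\det H(0)>0$, whereas
\[
51\,H(1/51)=\begin{pmatrix}917/17+\varepsilon_1&120\\840/17&109+\varepsilon_2\end{pmatrix}
\]
has determinant less than $54.3\cdot109.1-5929<0$. So $H(s)$ is singular for some $s\in(0,1/51)$, and $z=1/(1-s)>1$ is an eigenvalue. Hence, for every even $k$, there is a system satisfying (A1)--(A2) with $\rho^k<153/155$ whose truncated scheme is unstable.

\subsection{Values of the Thresholds}

Table \ref{tab} evaluates our bounds. For odd $k$, its two rows differ only by rounding. The thresholds are not monotone in $k$: for $0.830\le\rho\le0.894$, two iterations are stable for every problem satisfying (A1)--(A2), and three are not.

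\begin{table}[h]
\centering
\caption{Thresholds for $k$ iterations per step under (A1)--(A2). The first row is rounded down and the second is rounded up.}\label{tab}
\smallskip
\begin{tabular}{lcccccc}
\hline
$k$&1&2&3&4&5&6\\
\hline
always stable if $\rho$ is below&0.500&0.894&0.829&0.945&0.897&0.963\\
unstable example with $\rho$ below&0.501&0.994&0.830&0.997&0.898&0.998\\
\hline
\end{tabular}
\end{table}

\section{Summary and Conclusions}

We related the convergence rate $\rho$ of the unrelaxed Dirichlet--Neumann iteration to the stability of the implicit Euler method with $k$ iterations per step. For symmetric discretizations of coupled linear heat equations, a fixed $k$ with $\rho^k<1/2$ is always stable. The distance to the monolithic solution is then at most a constant times $\sqrt{\dt}\,\|U^0\|_A$ for compatible initial data, uniformly in time, and the constant depends only on $\rho$ and $k$. For odd $k$ the optimal threshold is given by \eqref{rhok}, and for a relative termination criterion the optimal tolerance is $3/4$. In one dimension, $\rho(\dt)$ and $\rho(\dt/2)$ decide stability exactly.

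These results favor an even number of iterations. Going from one iteration to two raises the guaranteed range from $\rho<0.5$ to $\rho<0.894$, and with convection it creates a guaranteed range where there was none. The optimal constants for even $k$ in several dimensions and for convection remain open, and our proofs do not cover nonlinear models, variable time steps or higher order time integration.

\end{document}
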